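# The Price of Incremental Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

In any class of finite VC-dimension, a tracker that stores a window of recent examples can follow a concept drifting by $\gamma$ per step with mistake rate $O(\sqrt\gamma)$. We ask what happens when the tracker is incremental, so that its hypothesis is its only memory. For classes with growth function $O(n^d)$ under a known distribution, we show that the best mistake rate that can be guaranteed is $\gamma^{1/(d+1)}$, up to logarithmic factors. We also determine how quickly stored examples repair the loss. In VC-dimension $v$, with $k<v$ stored examples and $O(v\log(1/\gamma))$ further bits, the best exponent is of order $1/(v-k)$. Storing $v-1$ examples restores the square root, and for large $v$, storing $v-6$ does not.

## 1 INTRODUCTION

The aim of this paper is to find out how much a learner must remember in order to follow a moving concept. Many adaptive devices remember very little. A hearing aid or a perceptron typically adjusts its settings when an example arrives and then discards the example. If the concept is fixed, this economy may only delay learning. If the concept drifts, the delay turns into a permanent rate of mistakes.

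Kuh, Petsche and Rivest (1991) distinguished *memory-based* trackers, which store examples, from *incremental* trackers, which compute each hypothesis from the previous hypothesis and one example. For semicircles drifting by $\gamma$ per step, they found that a malicious adversary forces a mistake rate of order $\sqrt\gamma$. They later treated half-planes and intersections of two half-planes (1992). The memory-based side is now well understood. Improving on Helmbold and Long (1994), Long (1999) obtained the optimal rate $O(\sqrt{v\gamma})$ in VC-dimension $v$, with a window of about $\sqrt{v/\gamma}$ examples. Efficient trackers have been developed for halfspaces (Crammer et al., 2010; Hanneke et al., 2015; Ma et al., 2026). The general results and the semicircle share the exponent $1/2$, and it does not seem to have been asked whether the two kinds of tracker always do.

The closest work on memory concerns fixed concepts. Floyd (1989) and Ameur et al. (1996) gave learners that store few examples. Shamir (2014), Raz (2016) and Garg et al. (2018) showed that a learner with few bits may need a number of examples polynomial in the size of the class. Our hard class adapts Shamir's "hide-and-seek" problem of finding one biased coordinate among $N$. That problem has VC-dimension about $\log N$. We make it sparse and subsample its instances, which preserves the difficulty while the dimension stays fixed.

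Section 2 fixes the model. Section 3 bounds, from above and below, the mistake rate attainable with $k$ stored examples. Section 4 finds the exact exponent for incremental trackers.

## 2 NOTATION & TERMINOLOGY

Let $C$ be a class of subsets of an instance space $X$, identified with their indicator functions. Let $D$ be a distribution on $X$, and write $\|c-c'\|=D(c\triangle c')$. We make the usual measurability assumptions.

At time $t$ an adversary chooses $c_t\in C$ with $\|c_t-c_{t-1}\|\le\gamma$. An instance $x_t$ is then drawn from $D$, the tracker predicts its label, and the label $y_t=c_t(x_t)$ is revealed. The *mistake rate* $\mu$ is the upper limit of the expected fraction of wrong predictions. Our upper bounds allow the adversary to see the whole past. Our lower bounds use a *benign* adversary, which ignores the tracker, and they hold for the lower limit too. Trackers know $C$, $D$ and $\gamma$, may randomize, and need not be efficient.

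An *incremental tracker* holds only a hypothesis $\hat c_t\in C$. It predicts $\hat c_{t-1}(x_t)$ and sets $\hat c_t=\mathcal L(\hat c_{t-1},\langle x_t,y_t\rangle)$.

A *$(k,S)$-tracker* has a memory made of $k$ slots for examples and one of $S$ states. Its prediction may depend in any way on the memory, the instance and the time. After seeing the label, it chooses a new state and either discards the example or writes it over one slot. A sliding window is a special case. A tracker is *conservative* if its memory changes only on mistakes.

Let $\Pi(n)$ be the largest number of labelings that $C$ induces on $n$ instances. We say that $C$ has *degree* $d$ if $\Pi(n)\le An^d$ for all $n\ge1$. By Sauer's lemma, VC-dimension $d$ implies degree $d$ with $A=2$. The semicircles have degree 1.

Hidden constants depend only on $d$, $A$ and a parameter $K$ introduced below, and $\gamma$ is assumed small in terms of these. We put $\lambda=\ln(1/\gamma)$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\lambda$.

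A class of degree $d$ has VC-dimension bounded in terms of $A$ and $d$. We use three facts about such classes.

- **F1** (Blumer et al., 1989). For $0<\delta\le1$, a sample of $n=O(\delta^{-1}\ln(2/\delta))$ instances suffices for the following. For each $c\in C$, with probability at least $3/4$, every concept that agrees with $c$ on the sample is within $\delta$ of $c$.
- **F2.** A family of concepts with pairwise distances above $\delta$ has $O((\delta^{-1}\ln(2/\delta))^d)$ members. Indeed, by F1 some sample gives distinct labelings to three quarters of any finite such family.
- **F3** (Pajor, 1985). A finite family of sets shatters at least as many sets as it has members.

## 3 TRACKING WITH A FEW STORED EXAMPLES

We first show that each stored example removes one dimension from the problem.

**Theorem 1.** *Let $0\le k<d$. Assume that $\mathrm{VCdim}(C)\le d$, or that $k=0$ and $C$ has degree $d$. For every $D$ there is a conservative $(k,\gamma^{-d-1})$-tracker with $\mu=\tilde O(\gamma^{1/(d-k+1)})$ against every adversary.*

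The tracker guesses a new hypothesis from $k+1$ mistakes and tests it on later ones. The guess comes from a matching argument in the spirit of the one-inclusion strategy of Haussler et al. (1994).

**Lemma 1.** *Under the assumptions of Theorem 1, let $u\in C$ and $\gamma\le\rho\le2$. There is a randomized map $X^{k+1}\to C$ with the following property. If $c\in C$ satisfies $\rho/2\le\|u-c\|\le\rho$, and the inputs are independent draws from $D$ conditioned on $u\triangle c$, then the output is within $\rho/100$ of $c$ with probability $\Omega(\rho^{d-k-1}\lambda^{-d})$.*

*Proof.* Let $n$ be a large constant times $\lambda/\rho$. Given instances $x_1,\dots,x_n$, the *trace* of a concept $g$ is $\{i:g(x_i)\ne u(x_i)\}$. We claim that each trace of size at least $k+1$ can be assigned to one of its $(k+1)$-subsets so that no subset receives more than $R=O(n^{d-k-1})$ traces.

Consider a family of such traces, and suppose that $j$ different $(k+1)$-subsets occur in its members. By Hall's theorem it suffices to show that the family has at most $jR$ members. If $k=0$, it has at most $Aj^d\le jAn^{d-1}$. If $\mathrm{VCdim}(C)\le d$, every set shattered by the family has size at most $d$ and lies in a member. Such a set therefore contains, or is contained in, one of the $j$ subsets. By F3 the family has at most $j(2^{k+1}+dn^{d-k-1})$ members. This proves the claim. Fix one assignment for each $x_1,\dots,x_n$.

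The map puts its inputs in a uniformly random set $I$ of $k+1$ positions and fills the other positions with fresh draws from $D$. It selects each trace assigned to $I$ with probability $1/R$, and outputs a concept with the selected trace. If none is selected, the output is arbitrary.

Suppose first that the inputs too are drawn from $D$, so that $I$ is independent of the $n$ instances. With probability at least $1/2$, the trace of $c$ has size at least $k+1$ and, by F1, every concept with this trace is within $\rho/100$ of $c$. With probability at least $1/(2n^{k+1}R)$, this happens and the trace of $c$ is selected. That event implies that all inputs lie in $u\triangle c$, which has probability at most $\rho^{k+1}$. Conditioning on the latter gives success probability at least $1/(2n^{k+1}R\rho^{k+1})$, as required. ∎

Now set
$$W=\left\lceil \gamma^{-1}(\gamma\lambda^{d+6})^{1/(d-k+1)}\right\rceil,\qquad \epsilon=\gamma W,\qquad \ell=\lceil1000\lambda\rceil,\qquad \beta=\kappa\,\epsilon^{d-k-1}\lambda^{-d},$$
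where $\kappa>0$ is a small constant. These choices give
$$\beta\epsilon W=\beta\epsilon^2/\gamma\ge\kappa\lambda^6. \tag{1}$$
Let $\mathcal N$ be a maximal subset of $C$ with pairwise distances above $2\epsilon$.

The tracker keeps a *base* $h\in\mathcal N$ and predicts with $u=h$. It works in *sweeps*. A sweep begins with a wait, which each mistake ends with probability $1/(804\epsilon W)$. The tracker then sets $\rho=\epsilon$ and repeats the following *trial*:

1. Collect $k+1$ mistakes, storing the first $k$. Apply Lemma 1 with $u$ and $\rho$, and let $g$ be the member of $\mathcal N$ nearest to the output.
2. Count how many of the next $\ell$ mistakes lie in $h\triangle g$.
3. If the count is at least $0.9\ell$ and $\|h-g\|\le\rho$, accept $g$ as the new base and end the sweep.
4. Otherwise record a *strike* with probability $\beta$. After $\ell$ strikes, clear them and multiply $\rho$ by $1.1$. If now $\rho>1.2$, end the sweep.

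The wait and the strikes are probabilistic counters, as in Morris (1978). An *epoch* consists of $J=\lceil\log_2(1/\epsilon)\rceil+1$ sweeps.

For use in Section 4, the analysis assumes only that $u\in C$ satisfies $\|u-h\|\le\epsilon$, that $u$ stays fixed during step 1, and that every active concept is within $2\epsilon$ of $\mathcal N$.

**Lemma 2.** *Given any past, an epoch has $O(\epsilon W\lambda)$ mistakes in expectation, and it lasts more than $W$ steps with probability at least $1/4$.*

*Proof.* There are $O(\lambda)$ radii, and each takes at most $\ell/\beta$ trials in expectation. By (1), a sweep has $O(\epsilon W+\lambda^3/\beta)=O(\epsilon W)$ expected mistakes. This gives the first claim.

For the second, we may assume that the adversary stops moving after $W$ steps of the epoch, since this does not affect the event in question. Every active concept is then within $\epsilon$ of the epoch's first concept $c$. For a given sweep put $E=h\triangle c$ and $r=D(E)$.

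Suppose that $r\ge400\epsilon$. We show that the sweep halves $r$, except with probability at most $\gamma$. The set $u\triangle c_t$ always differs from $E$ by measure at most $2\epsilon$. Hence, given the past, the next mistake is distributed within total variation $0.01$ of $D$ conditioned on $E$. Put $f(g)=D(E\cap(h\triangle g))/r$, so that
$$\|g-c\|=\|h-g\|+r-2rf(g). \tag{2}$$
By the Azuma–Hoeffding inequality, a candidate with $f(g)\ge0.95$ reaches the count $0.9\ell$, and one with $f(g)<0.85$ does not, except with probability $e^{-2(0.04)^2\ell}\le\gamma^3$.

Let $\rho^*$ be the first radius that is at least $1.05r$, so $\rho^*\le1.155r$. Consider a trial at this radius, and let $c'$ be active at its first step. Then $\rho^*/2\le\|u-c'\|\le\rho^*$. Let $\theta$ be the time needed for $k+1$ instances to fall in $u\triangle c'$. These instances are distributed as in Lemma 1. They are the next $k+1$ mistakes unless some instance up to time $\theta$ is labeled differently by $c'$ and by the active concept. By (1), that has probability at most
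$$\sum_{j\ge1}\gamma j\Pr(\theta\ge j)\le\gamma\,\mathbb E\theta^2=O(\gamma/\epsilon^2)=o(\beta).$$
So, for small $\kappa$, with probability at least $2\beta$ we have $\|g-c\|\le2\rho^*/100+3\epsilon\le r/20$. Such a $g$ has $f(g)\ge0.95$ and $\|h-g\|\le\rho^*$. Each trial at radius $\rho^*$ thus ends in acceptance with probability at least $\beta$, and in a strike with probability at most $\beta$. The sweep goes beyond $\rho^*$ with probability at most $2^{-\ell}$.

The expected number of trials is $O(\lambda^2/\gamma)$, so a candidate with $f(g)<0.85$ is accepted with probability $O(\lambda^2\gamma^2)$. Outside these two events, (2) shows that the new base satisfies $\|g-c\|\le(1.155+1-1.7)r<r/2$.

It follows that, with probability at least $1-J\gamma\ge1/2$, some sweep of the epoch starts with $r<400\epsilon$. During its wait, each step is a mistake with probability at most $402\epsilon$. The wait therefore outlasts $W$ steps with probability at least $1/2$. ∎

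*Proof of Theorem 1.* At most $t/W+1$ of the epochs begun by time $t$ last more than $W$ steps. By Lemma 2, the expected number begun is at most $4(t/W+1)$, and so $\mu=O(\epsilon\lambda)$. The state consists of $h$, $g$, the position within a trial, the test count, the strikes, the radius and the sweep number. This makes $O(|\mathcal N|^2\lambda^5)$ states, which is at most $\gamma^{-d-1}$ by F2 and $\epsilon\ge\sqrt\gamma$. ∎

We next show that, up to a factor of about two in the exponent, no way of choosing the stored examples does better.

**Theorem 2.** *For all integers $d,K\ge2$ there are a class $C^*$ of degree $d$ and a distribution $D^*$ with the following property. For $0\le k<d$ and all small $\gamma$, a benign adversary forces every $(k,\gamma^{-K})$-tracker to have $\mu=\tilde\Omega(\gamma^{2/(d-k+3)})$. If $d\ge100$ and $K\le d+5$, then $\mathrm{VCdim}(C^*)\le d+4$.*

The class has one part for each large power of two $q$. Put
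$$m=(K+d)(d+1)+1,\quad p=1/q,\quad N=q^d,\quad M=q^m,\quad b=\ln(M+1),\quad \tau=(N+2)/M.$$
Cut $X_q=\{1,\dots,M\}$ into $N$ equal consecutive blocks. A *prefix* is a union of initial blocks, possibly empty. Given sets $B_1,\dots,B_N\subseteq X_q$, let $C_q$ consist of all $B_a\cap P$ with $P$ a prefix. For $w:X_q\to[0,1]$ write
$$\bar w=\frac1M\sum_{x\in X_q}w(x),\qquad w_a=\frac1M\sum_{x\in B_a}w(x),$$
$$H_a(w)=\left(\sqrt{w_a}-\sqrt{p\bar w}\right)^2+\left(\sqrt{\bar w-w_a}-\sqrt{(1-p)\bar w}\right)^2.$$

**Lemma 3.** *For large $q$ the sets $B_a$ can be chosen so that:*

- *(a) in every block, each $B_a$ has density at most $2p$, and each $B_a\triangle B_{a'}$ with $a\ne a'$ has density more than $p$;*
- *(b) any $j<d$ distinct points lie together in at most $2q^{d-j}$ of the sets;*
- *(c) $\sum_aH_a(w)\le b(\bar w+\tau)$ for every $w:X_q\to[0,1]$;*
- *(d) $C_q$ has $\Pi(n)\le(2m+20)n^d$, and if $6n^d<\ln q$ it can shatter $n$ points only when $\sum_{j>d}\binom nj\le2(m+1)n$.*

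*Proof.* Put each point in each set independently with probability $p$. We show that each property holds with probability tending to 1. In (a) and (b) there are $q^{O(1)}$ counts, each with mean at least $q$, so the Chernoff bound suffices.

For (c), fix $U\subseteq X_q$ of size $n\ge1$ and let $u_a=|U\cap B_a|/n$. Let $\mathrm{kl}$ denote the relative entropy of two Bernoulli distributions. The vector $(u_a)$ has at most $(M+1)^N$ values, each of probability at most $\exp(-n\sum_a\mathrm{kl}(u_a,p))$. Thus
$$\Pr\Big(n\sum_a\mathrm{kl}(u_a,p)>(n+N+2)b\Big)\le(M+1)^{-n-2}.$$
Summed over all $U$, this is at most $1/M$. Relative entropy dominates squared Hellinger distance, so $H_a(1_U)\le(n/M)\,\mathrm{kl}(u_a,p)$. This proves (c) for indicators. The general case follows because $H_a$ is convex in $w$.

For (d), fix $U$ of size $n$ and let $Y=\sum_a(|U\cap B_a|-d)_+$. The class cuts out at most $n^d+1$ subsets of $U$ of size at most $d$, and at most $Y$ larger ones. Since $\Pr(|U\cap B_a|=d+j)\le(np)^{d+j}/j!$ and $Np^d=1$, for $z\ge1$ we have
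$$\mathbb E z^Y\le\exp(n^de^{npz}).$$
Apply Markov's inequality with $z=\sqrt q$ when $n\le\sqrt q$, and with $z=e$ when $\sqrt q<n\le q$. Except with probability $q^{-(m+1)n}$, we obtain respectively
$$Y\le2(m+1)n+6n^d/\ln q\qquad\text{and}\qquad Y\le16n^d+(m+1)n\ln q\le(m+17)n^d.$$
There are at most $q^{mn}$ sets $U$ of size $n$, so with probability tending to 1 these bounds hold for all $U$ with $n\le q$. For $n>q$, part (b) gives $Y\le2nq^{d-1}\le2n^d$. Both assertions follow. ∎

Let $C^*$ be the union of the classes $C_q$ over all large $q$, on disjoint sets $X_q$. Let $D^*$ be uniform on each $X_q$, with total mass $\omega=\omega_q$ proportional to $(\log q)^{-2}$. Since $\sum n_i^d\le(\sum n_i)^d$, the class has degree $d$. A shattered set lies in a single part. By (d), shattering $d+5$ points requires $\binom{d+5}4\le2(m+1)(d+5)$, which fails when $m\le d^3/48$. The latter holds for $d\ge100$ and $K\le d+5$.

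The adversary uses one part $C_q$ and works in *cycles* of $T$ steps, where $T$ is a power of two and $4\le T<N$. For each cycle it draws a fresh uniform index $a$. At step $t$ of the cycle, the concept is $B_a\cap P_t$, where the prefix $P_t$ has $2M\min(t,T-t)/T$ points. The concept thus grows from the empty set to $B_a$ and shrinks back. By (a), this is legal if $4p/T\le\gamma$. In that case $\gamma\ge q^{-d-1}$, so a tracker with $S\le\gamma^{-K}$ states satisfies
$$S(T+1)^d\tau\le1. \tag{3}$$

In at least half the steps $t$ we have $|P_t|\ge M/2$. For such a step, let $G_a$ be the set of memories whose predictions err on $B_a\cap P_t$ with probability at most $\omega p/4$. By (a), the sets $G_a$ are disjoint. Fix the memory at the start of the cycle, which is independent of $a$, and let $\Pr_a$ be the law of the cycle with index $a$. We conclude that $\mu\ge\omega p/16$, provided that the memory just before each such step satisfies
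$$\frac1N\sum_a\Pr\nolimits_a(G_a)\le\frac12. \tag{4}$$

We compare $\Pr_a$ with a *null* law $\Pr_0$. Under it, an instance in $P_t$ is labeled 1 independently with probability $p$, and all other instances are labeled 0.

*Proof of Theorem 2.* Let $T$ be the largest power of two not exceeding $q^{(d-k+1)/2}/(160b)$, and take the least $q$ with $4p/T\le\gamma$. Then $\omega p=\tilde\Omega(\gamma^{2/(d-k+3)})$, and it remains to prove (4). The idea is that the memory says almost nothing about $a$ beyond what the stored examples say by themselves.

Call an example *new* if it arrived in this cycle, and regard its arrival time as part of it. We make the tracker discard any example whose instance lies in $X_q$ and repeats that of a stored new example. This changes probabilities by at most $Tk/M=o(1)$.

For a new example $z_j=\langle x_j,y_j\rangle$, let $\phi_a(z_j)$ be its likelihood ratio under $\Pr_a$ and $\Pr_0$. If $x_j\in P_j$, this is $1[x_j\in B_a]/p$ for label 1 and $1[x_j\notin B_a]/(1-p)$ for label 0. Otherwise it is 1. Let $\Phi_a$ be the product of $\phi_a$ over the stored new examples. If $i\le k$ of them are positive, then $\Phi_a\le2q^i$, and by (b) it is nonzero for at most $2q^{d-i}$ indices $a$. Hence
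$$\Phi_a\le2q^k,\qquad\sum_a\Phi_a^2\le8q^{d+k}. \tag{5}$$

Let $Q_{a,t}$ be the measure with density $\Phi_a$ relative to the null law of the memory after $t$ steps. Apply one step of the $\Pr_a$ dynamics to $Q_{a,t-1}$. The result has density $\Phi_a\cdot\mathbb E_0[\phi_a(z)\mid\text{memory}]$, where $z$ is the example dropped at step $t$, and $\phi_a(z)=1$ if no new example is dropped. Let $\delta_{a,t}$ be the $L_1$ distance of this measure from $Q_{a,t}$. Markov kernels do not increase $L_1$ distances, so at every time of the cycle the law of the memory under $\Pr_a$ is within $\sum_{t\le T}\delta_{a,t}$ of the corresponding measure $Q_{a,\cdot}$.

To bound $\delta_{a,t}$, let the *configuration* $\sigma$ after step $t$ list the state and the arrival times of the stored and dropped examples, writing 0 for those that are not new. By (3) there are at most $1/\tau$ configurations. Only those that drop a new example contribute. Fix one, which stores the new examples $z_I$ and drops $z_j$. For fixed $z_I$ and $y\in\{0,1\}$, put
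$$w^y(x)=\omega\,1[x\in P_j]\,\Pr\nolimits_0\big(\sigma\mid z_I,\ z_j=\langle x,y\rangle\big).$$
Under $\Pr_0$ the examples at fixed times are independent. Averaging $(\phi_a(z_j)-1)\Pr_0(\sigma\mid z_I,z_j)$ over $z_j$ gives $(w^1_a-p\bar w^1)-(w^0_a-p\bar w^0)$. Therefore
$$\delta_{a,t}\le\sum_\sigma\sum_y\mathbb E_{z_I}\big[\Phi_a\,|w^y_a-p\bar w^y|\big].$$
For any $w$ we have $|w_a-p\bar w|\le2\sqrt{p\bar wH_a(w)}+H_a(w)$. The Cauchy–Schwarz inequality, (5), (c) and $k<d$ give
$$\sum_a\Phi_a|w_a-p\bar w|\le\Big(2\sqrt{8pbq^{d+k}}+2q^kb\Big)(\bar w+\tau)\le8b\,q^{(d+k-1)/2}(\bar w+\tau).$$

Now sum over $t$, $\sigma$ and $y$. The terms $\tau$ total at most $2T$. Since $\mathbb E\bar w^0\le\Pr_0(\sigma)/(1-p)$, these terms also total at most $2T$. Finally, $\mathbb E\bar w^1=\Pr_0(\sigma,\,y_j=1)/p$. At most $pT$ new positive examples are dropped in expectation, so these terms total at most $T$. Thus
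$$\frac1N\sum_a\sum_{t\le T}\delta_{a,t}\le40\,bT\,q^{-(d-k+1)/2}\le\frac14.$$
The sets $G_a$ are disjoint, so (5) gives $\frac1N\sum_aQ_{a,t}(G_a)\le2q^k/N=o(1)$. This proves (4). ∎

## 4 TRACKING WITH THE HYPOTHESIS ALONE

With $k=0$, the tracker of Theorem 1 still needs a candidate and several counters. An incremental tracker appears to have no room for them. However, an adversary can travel far only through many concepts that lie close together, and the tracker can store information in its choice among those same concepts.

**Theorem 3.** *If $C$ has degree $d\ge1$, then for every $D$ there is a conservative incremental tracker with $\mu=\tilde O(\gamma^{1/(d+1)})$ against every adversary.*

*Proof.* Take $W$ and $\epsilon$ as in Section 3 with $k=0$, so that $W\ge\epsilon^{-d}\lambda^{d+6}$. Join two concepts by an edge if their distance is at most $\gamma$. The adversary stays in one component of this graph, and by F2 there are finitely many components. Call a component *large* if it has at least $W$ members, and *small* otherwise.

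Let $\mathcal N$ be a maximal subset of the union of the large components with pairwise distances above $2\epsilon$. Each $h\in\mathcal N$ lies in a connected set of $W$ concepts. These are within $\epsilon$ of $h$, so the sets for different $h$ are disjoint. Apart from its base, the tracker of Section 3 has
$$O(|\mathcal N|\lambda^5)=O(\epsilon^{-d}\lambda^{d+5})\le W$$
states. We can therefore represent the states with base $h$ by distinct concepts $u$ with $\|u-h\|\le\epsilon$, and let $u$ be the hypothesis. This tracker is incremental. Lemma 2 applies to it whenever the adversary is in a large component, and the bound on mistakes per epoch holds in any case.

For each small component $Z$, choose a member $u_Z$, and let $\Delta_Z$ be the set on which the members of $Z$ do not all agree. A spanning tree shows that $D(\Delta_Z)\le\gamma W=\epsilon$. After each epoch the tracker *visits* a uniformly random small component $Z$. It adopts $u_Z$, ignores mistakes in $\Delta_Z$, and at the first other mistake starts a new epoch from a fixed base. If one kind of component is absent, the epochs or the visits are omitted.

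Ignored mistakes contribute at most $\epsilon$ to $\mu$, and each visit has at most one other mistake. If the adversary is in a large component, the count in the proof of Theorem 1 gives $\mu=O(\epsilon\lambda)$. If it is in a small component $Z$, a visit to $Z$ never ends. The expected number of epochs and visits is then finite, and $\mu\le\epsilon$. ∎

No other use of the hypothesis as memory gives a better exponent. Neither does a clock, a non-conservative update, or any fixed number of hypotheses stored to precision $\gamma^{O(1)}$.

**Theorem 4.** *Let $d,K\ge2$. On $C^*$ and $D^*$, a benign adversary forces every $(0,\gamma^{-K})$-tracker to have $\mu=\tilde\Omega(\gamma^{1/(d+1)})$. Moreover, for each small $\gamma$, one of the finite classes $C_q$, with the uniform distribution, forces this rate on every incremental tracker.*

*Proof.* Use the adversary of Section 3. This time let $T$ be the largest power of two not exceeding $N/(512b)$, and take the least $q$ with $4p/T\le\gamma$. Then $\omega p=\tilde\Omega(\gamma^{1/(d+1)})$, and again we must prove (4). We use a stopped form of the chain rule for Hellinger distance (compare Jayram, 2009).

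Fix a step $t$ and the current state $s$, and put
$$\eta_a(t,s)=\frac12\sum_{s'}\Big(\sqrt{\Pr\nolimits_a(s'\mid s)}-\sqrt{\Pr\nolimits_0(s'\mid s)}\Big)^2.$$
For a next state $s'$ and a label $y$, let $w^{s',y}(x)$ be $\omega\,1[x\in P_t]$ times the probability of moving to $s'$ on the example $\langle x,y\rangle$. Hellinger distance cannot decrease if we also reveal the label and whether $x_t\in P_t$. The two laws agree when $x_t\notin P_t$, so $2\eta_a\le\sum_{s',y}H_a(w^{s',y})$. The averages $\bar w^{s',y}$ sum to at most 2. By (c) and (3),
$$\sum_a\eta_a(t,s)\le\tfrac12b(2+2S\tau)\le2b. \tag{6}$$

Let $F_a$ be the set of state sequences of the cycle along which the values $\eta_a$ sum to more than $1/32$. By (6), each sequence lies in at most $64bT\le N/8$ of the sets $F_a$.

Define a law $\Pr'_a$ on state sequences. It follows $\Pr_a$ until the step that would take the running sum above $1/32$, and follows $\Pr_0$ from that step on. It agrees with $\Pr_a$ outside $F_a$. The *affinity* of two distributions is the sum of the geometric means of their probabilities. Along any sequence, the one-step affinities of $\Pr'_a$ and $\Pr_0$ are $1-\eta_a$ before the switch and 1 afterwards, so their product is at least $31/32$. By backward induction on the steps, the affinity of the two laws is at least $31/32$. Their total variation distance is then at most $\sqrt{1-(31/32)^2}<1/4$. Hence
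$$\Pr\nolimits_a(G_a)\le\Pr\nolimits'_a(G_a\cup F_a)\le\Pr\nolimits_0(G_a)+\Pr\nolimits_0(F_a)+\tfrac14.$$
The average over $a$ is at most $1/N+1/8+1/4\le1/2$, which is (4).

For the last assertion, run the same argument on $X_q$ alone, with $\omega=1$. The minimality of $q$ gives $\gamma=\tilde O(q^{-d-1})$, so $|C_q|\le N^2+1\le\gamma^{-2}$. An incremental tracker for $C_q$ is thus a $(0,\gamma^{-2})$-tracker. ∎

The theorem has two forms because an infinite class lets a tracker hide unlimited information in negligible changes of its hypothesis. The first form fixes the class and limits the precision. The second places no limit on the tracker and lets the class vary with $\gamma$, keeping $A$ and $d$ fixed.

## 5 CONCLUSIONS AND FURTHER RESEARCH

Theorems 3 and 4 show that the worst-case exponent for incremental tracking in degree $d\ge2$ is exactly $1/(d+1)$. The square root found for semicircles is the case $d=1$ of the same formula. For a sliding window the dimension affects only the constant in the mistake rate, while for an incremental tracker it determines the exponent.

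The results are nearly as precise in terms of VC-dimension. For $v\ge104$, let $e(v,k)$ be the best exponent of $\gamma$ that $(k,\gamma^{-v-1})$-trackers can guarantee on all classes of VC-dimension at most $v$. Theorem 1 with $d=v$, and Theorems 2 and 4 with $d=v-4$, give
$$\frac1{v+1}\le e(v,0)\le\frac1{v-3},\qquad\frac1{v-k+1}\le e(v,k)\le\frac2{v-k-1}\quad(k\le v-5).$$
With $k=v-1$, Theorem 1 gives $\tilde O(\sqrt\gamma)$. So when $D$ is known, $v-1$ stored examples attain the same exponent as a window of $\sqrt{v/\gamma}$. With $v-6$ examples, the exponent is at most $2/5$.

Extra hypotheses are a poor substitute for these few examples. Lemma 3(d) with $n=2d+1$ gives $\mathrm{VCdim}(C^*)\le2d$ whenever $2(m+1)(2d+1)<4^d$, which allows $K$ of order $4^d/d^2$. By F2, a hypothesis stored to precision $\gamma$ takes $O(v\log(1/\gamma))$ bits. For large even $v$, Theorem 4 therefore holds an ensemble of $\Omega(2^v/v^3)$ such hypotheses to an exponent of at most $2/(v+2)$.

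Two questions remain. For intermediate $k$, our bounds on $e(v,k)$ differ by a factor of about two, and we do not know which is right. Also, our trackers use knowledge of $D$. The lower bounds apply with or without that knowledge, but the cost of incremental tracking under an unknown distribution may be higher still.
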